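# OPTIMAL SEARCH AND STOP CAN BE UNCOMPUTABLE WHEN A SEARCH COVERS TWO BOXES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stationary object lies in one of $m$ boxes. The searcher has a prior distribution and a finite list of searches, each with a cost and detection probabilities. Finding the object earns a reward $R$, and the searcher may stop at any time. When each box has one search of its own, Ross showed that an optimal strategy follows an index until it stops.

We allow a search to cover two boxes, and we allow several searches, with different costs, to cover the same pair. The main result is that one such problem, with eight boxes and rational data, has a rational prior for which optimal strategies exist but none is computable. This remains true if stopping is forbidden. In the same problem it is undecidable whether a given rational prior lies in the stop region.

With four boxes it is undecidable whether the optimal strategy ever stops, even when that strategy is unique and survives small relative changes in the costs, reward and prior. In Ross's own model, with $m$ part of the input, deciding whether an optimal strategy ever stops is NP-hard. These results concern exact optimality; nearly optimal strategies can always be computed from rational data.

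## 1. Introduction and Summary

In the classical model of discrete search, an object lies in box $i$ with probability $p_i$, $i=1,\dots,m$. A look in box $i$ costs $c_i>0$ and, if the object is there, detects it with probability $\alpha_i>0$. Blackwell (see [11]) proved that the expected cost of finding the object is minimized by any *index strategy*, that is, by always looking where the current value of $\alpha_ip_i/c_i$ is largest.

Ross [13] added rewards and the option to stop. He proved that an optimal strategy exists and that the stop region is convex. For a common reward, he proved that every optimal strategy follows the index until it stops ([13], Corollary 5.5). He showed by example that looking $m$ stages ahead does not determine when to stop, and he approximated the stop region by looking further and further ahead. Chew [3] later gave a condition under which $m$ stages suffice. Related models allow two modes of search in a box [4], or perfect searches that cover sets of boxes. The latter problem is finite but NP-hard [6].

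In this paper we keep the stationary object, the overlook probabilities and the common reward, and we let a search cover two boxes. An optimal strategy still exists, the minimal risk can still be approximated, and the Bayes updates still commute. One might therefore expect some more elaborate rule to replace the index. We show that no computable rule does so.

Undecidability is known for partially observed decision processes [10] and for probabilistic automata, even of fixed dimension [2] or with commuting matrices [1]. Those constructions move the hidden state. For a hidden parameter that does not move, reachability values can be approximated [7]. A recent preprint ([15], Theorem 35) proves undecidability for the worst-case value of an observed process whose transition law is fixed but unknown. In our model the object does not move, nothing is observed except failure, and the cost of a search does not depend on where the object is. We also obtain more than an undecidable threshold question, namely a single finite instance with no computable optimal strategy.

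Section 2 gives the basic facts about optimal strategies and treats Ross's model. In Section 3 we use two boxes to make an optimal searcher follow the edges of a prescribed graph. In Section 4 we add improbable boxes whose posterior probabilities store numbers. Section 5 contains the main theorems. In particular, the sets of optimal strategies of one eight-box problem, at rational priors, are exactly the nonempty effectively closed sets, up to computable equivalence. Section 6 draws the consequences for look-ahead rules.

We borrow counter machines and their coding by primes from Minsky [12] (see also Conway [5]), and the facts about effectively closed sets from classical recursion theory [9].

## 2. Optimal Strategies

A *problem* consists of $m$ boxes, a reward $R>0$ and a finite set of searches. Search $k$ costs $c_k>0$. If the object is in box $i$, search $k$ overlooks it with probability $\beta_{ki}$, independently of earlier searches. The search *covers* box $i$ if $\beta_{ki}<1$. A *pair problem* is a problem with rational data in which no search covers more than two boxes.

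A *strategy* is a sequence of searches $\delta=(\delta_1,\dots,\delta_s)$, $0\le s\le\infty$, followed until the object is found or the sequence ends. It *stops* if $s<\infty$. An *action* is a search or the decision to stop. By repeating the action "stop" we may regard every strategy as an infinite sequence of actions.

We leave posterior probabilities unnormalized. A *state* is a vector $x\ge0$, we write $|x|=\sum_i x_i$, and search $k$ replaces each $x_i$ by $\beta_{ki}x_i$. If $\delta$ leads from $x=x^0$ through $x^1,x^2,\dots$, let

$$g(x,\delta)=\sum_{t=1}^{s}c_{\delta_t}|x^{t-1}|+R|x^s|,\qquad g(x)=\inf_\delta g(x,\delta),\tag{1}$$

where the term $R|x^s|$ is omitted if $s=\infty$. We call $g(x,\delta)$ the *cost* of $\delta$. If $s=\infty$ and the cost is finite, then $|x^t|\to0$.

For a prior $P$, the risk (expected searching cost less expected reward) is therefore $g(P,\delta)-R$. As in [13], let $f(P)=g(P)-R$, and let $f_n(P)$ be the least risk attainable with at most $n$ searches. The *stop region* is $\{P:f(P)=0\}$. By (1), every tail of an optimal strategy is optimal for the state then reached.

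A set of infinite sequences over a finite alphabet is *effectively closed* if it consists of the sequences whose nonempty prefixes all lie in some decidable set of words. Two sets of sequences are *computably equivalent* if there is a bijection between them such that it and its inverse are each carried out by a machine that reads one sequence and writes the other.

**Lemma 2.1:** An optimal strategy exists, and with $c=\min_k c_k$,

$$0\le f_n(P)-f(P)\le R^2/(nc).$$

If the data and $P$ are rational, the set of optimal strategies is effectively closed.

**Proof:** The estimate follows the idea of [13], Theorem 3.3. Let $g^n(P,\delta)$ be the part of (1) due to the first $n$ actions. The strategies form a compact space on which $g(P,\cdot)=\sup_n g^n(P,\cdot)$ is lower semicontinuous. Hence the infimum is attained.

Let $\delta$ attain $L_n=\min_\delta g^n(P,\delta)$, and note that $L_n\le g(P)\le R$. If $\delta$ stops within $n$ actions, its cost is $L_n$. Otherwise $nc|x^n|\le L_n\le R$, so stopping after its $n$th search adds at most $R^2/(nc)$. Thus

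$$L_n\le g(P)\le f_n(P)+R\le L_n+R^2/(nc).$$

This proves the estimate. It also shows that a strategy $\delta$ is optimal if and only if $g^n(P,\delta)\le L_n+R^2/(nc)$ for every $n$. For rational data this is a decidable condition on each prefix. Q.E.D.

By *Ross's model* we mean the case of $m$ searches, the $i$th covering box $i$ alone.

**Theorem 2.2:** Consider Ross's model with rational data and a rational prior.

(a) Some optimal strategy is a computable sequence.

(b) With $m$ part of the input, it is NP-hard to decide whether some optimal strategy stops, even if all costs equal 1.

**Proof:** (a) A strategy that stops is a finite word. If no optimal strategy stops, then by Blackwell's theorem the index strategy that breaks ties by box number is optimal.

(b) We use residues modulo primes, as in [14]. It is NP-hard to decide whether a graph of maximum degree 3 on vertices $1,\dots,m$ has an independent set of size $K\ge1$ [8]. Assign the first few primes to the edges, one to each. Let $a_i$ be the product of the primes on the edges at $i$. Choose $0\le b_i<a_i$ so that, modulo the prime of an edge at $i$, $b_i$ is 0 if $i$ is the smaller endpoint and 1 if it is the larger.

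Put $S_t=\{i:t\equiv b_i \bmod a_i\}$ for $t\ge0$. Each $S_t$ is independent. By the Chinese remainder theorem, every independent set is contained in some $S_t$.

Take

$$\tau=\frac1{20m^2},\qquad \alpha_i=1-\tau^{a_i},\qquad p_i\propto\frac{\tau^{b_i}}{\alpha_i},\qquad R=\frac K2+\frac14 .$$

Each $a_i$ is polynomial in $m$, so these numbers have polynomial length. The probability of finding the object at the $(\nu+1)$th look in box $i$ is proportional to $\tau^{b_i+\nu a_i}$. The index strategies therefore search the boxes of $S_0$ in some order, then those of $S_1$, and so on.

Consider a moment at which $j\ge1$ boxes of the current $S_t$ remain. Given failure so far, the expected number of further searches is

$$E=\frac{j(j+1)/2+e_1}{j+e_2},$$

where

$$0\le e_1\le m^2\sum_{\nu\ge1}(\nu+1)\tau^\nu\le3m^2\tau,\qquad 0\le e_2\le2m\tau .$$

Thus $|E-(j+1)/2|\le3m^2\tau<1/4$. It follows that $E>R$ if $j\ge K$, and $E<R$ if $j<K$. Stopping at this moment, in state $x$, changes the cost by $(R-E)|x|$.

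If there is an independent set of size $K$, some truncated index strategy consequently beats all strategies that never stop. If there is none, every truncation is strictly worse than continuing. In that case no optimal strategy stops, since by Ross's result it would be such a truncation. Q.E.D.

## 3. Two Control Boxes

From now on all coordinates of a state are positive. Single out two boxes $A$ and $B$, and define

$$\rho(x)=\sqrt{x_A/x_B},\qquad \|x\|=x_A+x_B,\qquad \Phi(x)=\left(\sqrt{x_A}+\sqrt{x_B}\right)^2 .$$

We call $\rho(x)$ the *ratio* of $x$. We shall design searches whose cost exceeds the decrease in $\Phi$ except at one prescribed ratio.

**Lemma 3.1:** Let $r,r'$ be positive rationals on opposite sides of 1, and put

$$\gamma=\frac{r-1/r}{(r-1/r)+(r/r'-r'/r)},\quad \beta_A=\frac{\gamma r'}{r},\quad \beta_B=\frac{\gamma r}{r'},\quad c=1-\beta_B+(1-\gamma)r.\tag{2}$$

Then $0<\gamma<1$. If $x'_A=\beta_Ax_A$ and $x'_B=\beta_Bx_B$, then $\rho(x')=\rho(x)\,r'/r$ and

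$$c\|x\|=\Phi(x)-\Phi(x')+\frac{1-\gamma}{r}\,(\rho(x)-r)^2x_B .\tag{3}$$

**Proof:** The two bracketed terms in (2) have the same sign, so $0<\gamma<1$. The formula for $\rho(x')$ is immediate. The definition of $\gamma$ gives $\beta_B-\beta_A=(1-\gamma)(r-1/r)$, and hence $c=1-\beta_A+(1-\gamma)/r$. Since $\sqrt{\beta_A\beta_B}=\gamma$,

$$c\|x\|+\Phi(x')-\Phi(x)=(1-\gamma)\left(x_A/r+rx_B-2\sqrt{x_Ax_B}\right),$$

which is (3). Q.E.D.

We say that the search with data (2) *leads from $r$ to $r'$*. Let $h(r)=r^2-r-1$ and $0<\eta<1/10$. The function $h$ maps $(2-\eta,2)$ injectively into $(1-3\eta,1)$. We use two kinds of search.

* A *transfer* leads from some $r\in(1-3\eta,1)$ to some $r'\in(2-\eta,2)$. As $\eta\to0$, we have $\gamma,\beta_A,\beta_B\to0$ and $c\to2$, uniformly. We take $\eta$ small enough that $\gamma,\beta_A,\beta_B<1/2$.

* A *probe* leads from some $r\in(2-\eta,2)$ to $r'=h(r)$. Here $r-1/r=1+r'/r$, so (2) gives $\gamma=r'/r<1/2$, $\beta_A=\gamma^2$, $\beta_B=1$ and $c=r-r'$. As $\eta\to0$, we have $c\to1$.

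A probe does not cover $B$, so it is free to cover one other box.

Now fix an integer $d\ge1$ and a finite directed graph with a distinguished vertex $q^*$. Loops and parallel edges are allowed, and every vertex must have an outgoing edge. Choose distinct rationals in $(2-\eta,2)$: one number $u_q$ for each vertex $q$, and numbers $u_{e,1},\dots,u_{e,2d}$ for each edge $e$. These numbers and their images under $h$ are called *levels*.

Write $r_q=h(u_q)$ and $r^*=r_{q^*}$, and let $\Delta$ be the least distance between two levels. As $u_{q^*}\uparrow2$ with the other choices fixed, $r^*\to1$ while $\Delta$ has a positive limit. We may therefore assume that $1-r^*\le\Delta/10$. Put

$$\kappa=\frac{\Delta^2}{25},\qquad R^*=\frac{(1+r^*)^2}{1+r^{*2}},\qquad\text{so that}\quad 0<2-R^*\le\frac{\Delta^2}{100}.\tag{4}$$

The *block* of an edge $e$ from $q$ to $q'$ consists of the $4d+2$ searches, alternately transfers and probes, that lead along

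$$r_q\to u_{e,1}\to h(u_{e,1})\to\cdots\to u_{e,2d}\to h(u_{e,2d})\to u_{q'}\to r_{q'} .$$

The available searches are those that occur in blocks. All blocks ending at $q'$ share the same last probe. The block of $e$ multiplies $x_B$ by a rational $\lambda_e>0$, which tends to 0 with $\eta$. Let $\lambda_0=\min_e\lambda_e$.

Suppose that $\rho(x)$ is a level. A search is *regular* at $x$ if it leads from $\rho(x)$. Stopping is regular if $\rho(x)=r^*$. All other actions are *irregular*.

We say that $x$ is *at the vertex $q$* if $\rho(x)=r_q$. The regular searches there are the first searches of the blocks of the edges leaving $q$. Once a block has been begun at its vertex, the only regular action is its next search, until the block is complete.

**Lemma 3.2:** Suppose that $R\ge R^*$ and that $\rho(x)$ is a level. Then $g(x,\delta)\ge\Phi(x)$ for every $\delta$. If the first action of $\delta$ is irregular, then

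$$g(x,\delta)\ge\Phi(x)+\kappa x_B .$$

Both statements remain true if the costs of the searches are raised and the searches also cover other boxes.

**Proof:** We may assume that $g(x,\delta)<\infty$. Discard the other boxes and any added costs from (1), and sum (3). This gives

$$g(x,\delta)\ge\Phi(x)+\sum_t\pi_t+\left[R^*\|x^s\|-\Phi(x^s)\right],\tag{5}$$

where $\pi_t\ge0$ is the last term of (3) for the $t$th search. The bracket is absent if $s=\infty$. Otherwise it equals

$$(\rho(x^s)-1)^2x^s_B-(2-R^*)\|x^s\|,$$

and by (4) the subtracted term is at most $\Delta^2\|x\|/100$.

Since $\rho(x)<2$, we have $x_B\ge\|x\|/5$. Every search has $(1-\gamma)/r\ge1/4$, so an irregular first search has $\pi_1\ge\Delta^2\|x\|/20$. An irregular stop has $|\rho(x)-1|\ge9\Delta/10$, so $(\rho(x)-1)^2x_B\ge\Delta^2\|x\|/20$. In either case (5) is at least $\Phi(x)+\kappa\|x\|$. This proves the second statement.

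For the first statement, if $\delta$ contains an irregular action, sum (3) up to the first such action and apply the second statement there. If it contains none, the bracket in (5) is absent or zero. Q.E.D.

## 4. Register Boxes

We now add boxes $1,\dots,d$, called *registers*. They will be very improbable, and they are covered only by probes. Put $\varphi=3d+3/2$, and choose a rational $\varepsilon$ with

$$0<\varepsilon\le\eta,\qquad (12d+10)\,\varepsilon\le\kappa\lambda_0/2.\tag{6}$$

Suppose that for each edge $e$ we are given rational *multipliers* $0<\mu_{ej}\le2\lambda_e$ and rational *weights* $w_{e0}\in[0,1]$, $w_{ej}\in[-1,1]$, where $j=1,\dots,d$. These may depend on all the earlier choices. Define

$$\Psi(x)=\Phi(x)+\varphi\sum_{j=1}^dx_j,\qquad W_e(x)=w_{e0}\,\varepsilon x_B+\sum_{j=1}^dw_{ej}x_j .$$

We call $W_e(x)$ the *charge* of $e$.

**Lemma 4.1:** If $\eta$ is small enough, depending only on $d$, then the searches can be extended to the registers so that each has rational data and covers at most two boxes, no cost is lowered, and the following holds. Let $x$ be at a vertex, let $e$ leave that vertex, and let $x'$ be the state after the block of $e$. Then $x'_j=\mu_{ej}x_j$ for every register $j$, and the block contributes

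$$\Psi(x)-\Psi(x')+W_e(x)\tag{7}$$

to the cost (1).

**Proof:** If $e$ leaves $q$, raise the cost of the first search of its block by $w_{e0}\varepsilon/(1+r_q^2)$. By (3), boxes $A$ and $B$ then contribute $\Phi(x)-\Phi(x')+w_{e0}\varepsilon x_B$.

Let $C_\ell$ be the sum of the costs of the searches in the block, up to and including its $\ell$th probe. For each register $j$, write $\mu=\mu_{ej}$ and define $\theta$ by

$$C_j+\theta\,(C_{j+d}-C_j)+\mu\,(C_{2d+1}-C_{j+d})=\varphi(1-\mu)+w_{ej}.\tag{8}$$

Let the $j$th probe overlook register $j$ with probability $\theta$, and let the $(j+d)$th probe overlook it with probability $\mu/\theta$. No other search of the block covers this register. Each probe thus covers at most one register, and the shared last probe covers none. The contribution of register $j$ to (1) is $x_j$ times the left side of (8), which gives (7).

It remains to check that $\theta$ and $\mu/\theta$ lie in $(0,1)$. As $\eta\to0$, we have $C_\ell\to3\ell$ and $\mu\to0$, uniformly in all the other choices. Hence $\theta$ is uniformly close to

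$$\frac{\varphi+w_{ej}-3j}{3d}\in\left[\frac1{6d},\,1-\frac1{6d}\right],$$

and $\mu/\theta\to0$. Q.E.D.

Fix such an $\eta$, small enough also that $\lambda_e\le1/(100\varphi)$ and $C_{2d+1}\le6d+4$ always hold. The order of the choices is therefore: $d$ and the graph, then $\eta$, the levels, $\varepsilon$, and finally the multipliers, the weights and a rational $R\ge R^*$. The result is a pair problem with $d+2$ boxes.

Put $y(x)=\varepsilon x_B+\sum_{j=1}^dx_j$. Then $|W_e(x)|\le y(x)$, and a block multiplies $y$ by at most $2\lambda_e<1/2$. Suppose that $x$ is at a vertex and that $\delta$ consists of the blocks along an infinite path from that vertex. Along this path $\Psi\to0$, so (7) gives

$$g(x,\delta)=\Psi(x)+(\text{sum of the charges along the path}).\tag{9}$$

The sum converges absolutely and is at most $2y(x)$. Combining this upper bound with Lemma 3.2, we obtain

$$|g(x)-\Psi(x)|\le\varphi\,y(x)\qquad\text{for every $x$ at a vertex.}\tag{10}$$

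Call a state at a vertex *small* if $\sum_{j=1}^dx_j\le2\varepsilon x_B$.

**Lemma 4.2:** Let $x$ be a small state, and let $e$ leave its vertex.

(a) Let $z$ be the state after a proper initial part, possibly empty, of the block of $e$. Then $|z|\le6z_B$, and every $\delta$ whose first action is irregular at $z$ satisfies

$$g(z,\delta)\ge g(z)+\kappa z_B/2 .$$

(b) Among strategies beginning with the first search of the block of $e$, the least cost from $x$ differs from $\Psi(x)+W_e(x)$ by at most $\varepsilon x_B/16$.

**Proof:** Let $x'$ be the state after the block. Since $y(x)\le3\varepsilon x_B$,

$$\varphi\,y(x')\le6\varphi\lambda_e\,\varepsilon x_B\le\varepsilon x_B/16.\tag{11}$$

(a) We have $z_B\ge\lambda_0x_B$. By (6), the registers of $z$ total at most $2\varepsilon x_B\le z_B$. Also $z_A\le4z_B$, so $|z|\le6z_B$.

From $z$, finish the block and then act optimally. During the rest of the block, boxes $A$ and $B$ contribute at most $\Phi(z)-\Phi(x')+\varepsilon x_B$, and the registers contribute at most $(6d+4)\,2\varepsilon x_B$. By (10) and (11),

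$$g(x')\le\Phi(x')+2\varphi\, y(x')\le\Phi(x')+\varepsilon x_B .$$

Adding these bounds and using (6),

$$g(z)\le\Phi(z)+(12d+10)\,\varepsilon x_B\le\Phi(z)+\kappa z_B/2 .$$

The claim now follows from Lemma 3.2.

(b) By (a), an optimal continuation after the first search completes the block. By (7), the least cost is therefore $\Psi(x)+W_e(x)+g(x')-\Psi(x')$. Now apply (10) and (11). Q.E.D.

## 5. Main Theorems

A *counter machine* has finitely many states and finitely many counters, which hold nonnegative integers. Each nonterminal state carries one instruction, of one of the following kinds.

1. Add 1 to a given counter and go to $q'$.
2. If a given counter is zero, go to $q'$. Otherwise subtract 1 from it and go to $q''$.
3. Choose freely between two distinct states $q'$ and $q''$.

We use two facts from [12], Chapters 11 and 14. Machines without free choices compute all partial recursive functions. Moreover, there is such a machine with two counters for which it is undecidable, given $n$, whether it halts when started with counters $(n,0)$.

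**Theorem 5.1:** There are a pair problem with four boxes, a computable sequence of rational priors $P^n$, and a number $\zeta>0$ with the following properties.

(a) Each $P^n$ has a unique optimal strategy, and the set of $n$ for which this strategy stops is undecidable.

(b) The same strategy remains uniquely optimal if the costs, the reward and the coordinates of $P^n$ are multiplied by arbitrary factors in $[1-\zeta,1+\zeta]$ and the prior is renormalized. The overlook probabilities are held fixed.

**Proof:** Take the two-counter machine just mentioned, with a single terminal state $q^*$. Its states are the vertices. Take $d=2$ and $R=R^*$. Counter values $n_1,n_2$ are represented by

$$x_j=2^{-n_j}\varepsilon x_B,\qquad j=1,2.\tag{12}$$

A state at a vertex that satisfies (12) is small. The edges are listed below; each leads to the state named in its instruction, and all unlisted multipliers equal $\lambda_e$.

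| Edge | $\mu_{ej}$ | Charge |
|---|---|---|
| add 1 to counter $j$ | $\lambda_e/2$ | $0$ |
| zero branch for counter $j$ | $\lambda_e$ | $\tfrac34\varepsilon x_B$ |
| subtracting branch for counter $j$ | $2\lambda_e$ | $x_j$ |
| loop at $q^*$ | $\lambda_e$ | $\varepsilon x_B$ |

Let $P^n$ be the normalized state at the initial vertex that represents $(n,0)$. Let $\delta^n$ follow the blocks of the machine's run, and stop if the run reaches $q^*$. Along $\delta^n$ the representation (12) is preserved.

We claim that at each state $z$ reached by $\delta^n$, every strategy $\delta$ that begins with a different action satisfies

$$g(z,\delta)\ge g(z)+\kappa' z_B,\qquad \kappa'=\min(\kappa/2,\ \varepsilon/8).\tag{13}$$

For irregular actions this is Lemma 4.2(a). There are only two situations with more than one regular action.

* At a test of counter $j$, we have $z_j=\varepsilon z_B$ if $n_j=0$, and $z_j\le\varepsilon z_B/2$ otherwise. In both cases the wrong branch has a charge larger by at least $\varepsilon z_B/4$. Lemma 4.2(b) gives (13).

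* At $q^*$, stopping costs $R^*|z|\le\Psi(z)$. By Lemma 4.2(b), beginning the loop costs at least $\Psi(z)+15\varepsilon z_B/16$.

This proves (13). An optimal strategy exists and has optimal tails, so it must be $\delta^n$. It stops exactly when the machine halts, which proves (a).

For (b), note that $g(z)\le R^*|z|\le12z_B$. By (13), a strategy that first departs from $\delta^n$ at $z$ has, from then on, at least $1+\kappa'/12$ times the cost of $\delta^n$. Normalization does not affect optimality, and the perturbation multiplies each term of (1) by a factor between $(1-\zeta)^2$ and $(1+\zeta)^2$. Choose $\zeta\in(0,1)$ so that

$$(1+\zeta)^2<(1-\zeta)^2(1+\kappa'/12).$$

The departing strategy then still costs strictly more from the point of departure, and the two costs before that point are equal. Q.E.D.

In Theorem 5.1 the optimal strategies are computable, although we cannot tell whether they end. To obtain an instance with no computable optimal strategy, we shall make all infinite runs of a machine with free choices cost exactly the same.

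**Theorem 5.2:** There is a pair problem with eight boxes that has the following properties.

(a) It is undecidable whether a given rational prior lies in the stop region.

(b) For every nonempty effectively closed set $\mathcal C$ of binary sequences, there is a rational prior whose set of optimal strategies is computably equivalent to $\mathcal C$. None of these optimal strategies stops.

**Proof:** *The machine.* Fix an effective list $M_0,M_1,\dots$ of the Turing machines. Take a counter machine with two terminal states, *accept* and *reject*, and with an initial state $q_0$ that is never re-entered. Its input is placed in the first counter, and it behaves as follows.

* On input $2n$, it simulates $M_n$ on blank input, making no free choices, and accepts if $M_n$ halts.

* On input $2n+1$, it repeatedly chooses a bit, appends it to an initially empty word, and runs $M_n$ on that word. It rejects if the output is 0 and continues otherwise.

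Attach the primes $2,3,5,\dots$ to the counters, and code their contents by $N=2^{n_1}3^{n_2}5^{n_3}\cdots$. Each instruction then becomes a finite set of *rules* of the form

$$I:\quad(q,\ a\nu+b)\longrightarrow(q',\ a'\nu+b'),\qquad\nu=0,1,2,\dots,$$

with integers $a,a'\ge1$ and $b,b'\ge0$. For the counter with prime $p$, addition is the rule $\nu\to p\nu$ and subtraction is $p\nu\to\nu$. The zero branch consists of the rules $p\nu+b\to p\nu+b$ for $0<b<p$. A free choice consists of two rules $\nu\to\nu$ with different target states. Apart from free choices, exactly one rule applies to each nonterminal pair $(q,N)$.

*The graph.* We keep track of an integer $t\ge0$ and two integers $X_1,X_2$, which may be negative. A rule is carried out by emptying one of $X_1,X_2$ into the other.

The vertices are the pairs $(q,\sigma)$ and $(I,\sigma)$, where $q$ is a state of the machine, $I$ is a rule and $\sigma\in\{1,2\}$. Write $\bar\sigma=3-\sigma$. Let $q^*=(q_0,1)$; no edge will enter it.

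We use $d=6$ registers. At vertices their coordinates will be

$$F=\tau\omega^t,\qquad U_\sigma=F\,2^{X_\sigma},\qquad V_\sigma=F\,2^{-X_\sigma}\quad(\sigma=1,2),\qquad D=F\,\omega^{X_1+X_2},\tag{14}$$

where $\tau>0$ is set by the prior and $\omega$ is a constant. For each rule $I$ as above and each $\sigma$ there are three edges, and each terminal vertex has a loop.

| Edge | Change in $t$ | in $X_\sigma$ | in $X_{\bar\sigma}$ | $16\times$ charge |
|---|---|---|---|---|
| entry, $(q,\sigma)\to(I,\sigma)$ | $b+1$ | $-b$ | $0$ | $\omega D$ |
| loop at $(I,\sigma)$ | $a$ | $-a$ | $a'$ | $0$ |
| exit, $(I,\sigma)\to(q',\bar\sigma)$ | $1$ | $0$ | $b'$ | $4U_\sigma+4V_\sigma-9F$ |
| loop at (accept, $\sigma$) | $1$ | $0$ | $0$ | $-F$ |
| loop at (reject, $\sigma$) | $1$ | $0$ | $0$ | $F$ |

Every vertex has an outgoing edge. Let $H$ be the largest of the numbers $a,b,a',b'$ in the rules. After choosing the levels for this graph, put $\omega=2^{-H}\lambda_0$.

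The table and (14) determine the multipliers. On every edge both $t$ and $t+X_1+X_2$ increase by at least 1, and each $X_\sigma$ changes by at most $H$. All multipliers are therefore at most $2^H\omega=\lambda_0$. The weights lie in $[-1,1]$, with $w_{e0}=0$. Thus Section 4 applies, and every block takes a small state to a small state. Finally, let

$$R=\frac{(1+r^*)^2+\varphi\varepsilon}{1+r^{*2}+\varepsilon},\qquad\text{so that}\quad R^*<R<\varphi .$$

*The priors.* For input $k$, let $x_B=1$ and $x_A=r^{*2}$, and define the registers by (14) with $t=0$, $X_1=2^k$, $X_2=0$. Choose $\tau$ so that the registers total $\varepsilon$ if $k$ is even and $\varepsilon/2$ if $k$ is odd. Then $x$ is small, the prior $P^k=x/|x|$ is rational and computable from $k$, and

$$R|x|=\Psi(x)\quad(k\text{ even}),\qquad R|x|>\Psi(x)\quad(k\text{ odd}).\tag{15}$$

By Lemma 4.2(a), an optimal strategy takes only regular actions. Since no edge enters $q^*$, it either stops at once or follows an infinite path from $q^*$. In view of (9), it remains to find the sign of the total charge of each such path.

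*The charges.* Call an entry edge, together with the loops that follow it and the exit edge if there is one, a *passage*. Suppose that a passage for rule $I$ starts with $X_\sigma=N$, $X_{\bar\sigma}=0$ and $F=F_0$. Its entry charge is $F_0\,\omega^{N+1}/16$. After $\nu$ loops,

$$X_\sigma=N-b-a\nu,\qquad F=F_0\,\omega^{a\nu+b+1}.$$

The exit charge is

$$\frac F{16}\left[4\left(2^{X_\sigma}+2^{-X_\sigma}\right)-9\right].\tag{16}$$

This equals $-F/16$ if $X_\sigma=0$, and it is at least $F/16$ otherwise.

Call the passage *correct* if it exits with $X_\sigma=0$, that is, with $N=a\nu+b$. In that case the exit charge cancels the entry charge exactly. The passage ends with $X_\sigma=0$ and $X_{\bar\sigma}=a'\nu+b'$, so it has carried out rule $I$, and the next passage starts in the form assumed above.

Now suppose that a path contains an incorrect passage, and consider the first one. The earlier charges sum to zero. If this passage never exits, the total charge of the path is its entry charge, which is positive. If it exits when $F=F_1$, its exit charge is at least $F_1/16$. By the table and (16), every edge has charge at least $-F/16$, whatever the values of $X_1$ and $X_2$. Each edge multiplies $F$ by at most $\omega<1/2$, so the later charges sum to more than $-F_1/16$. The total is again positive.

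The paths with no incorrect passage correspond one to one with the runs of the machine. Their total charge is zero for an infinite run, negative for an accepting run, and positive for a rejecting run.

*Proof of (a).* Let $k=2n$. If $M_n$ halts, some path has negative total charge, and (9) and (15) give $f(P^k)<0$. If $M_n$ does not halt, no path has negative total charge, and $f(P^k)=0$. A test for the stop region would therefore solve the halting problem.

*Proof of (b).* Let $M_n$ decide a set of words that defines $\mathcal C$, with output 1 for members and 0 for other words. Let $k=2n+1$. No run accepts, and the infinite runs are exactly those whose sequence of chosen bits belongs to $\mathcal C$. Since $\mathcal C$ is nonempty, the least cost is $\Psi(x)$. By (15), stopping at once costs more. The optimal strategies are therefore exactly those that follow the infinite runs.

Given the chosen bits, we can simulate the run and write out its blocks. Given the strategy, we can read off its edges, hence its rules, hence its bits. This is the required computable equivalence. Q.E.D.

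Lemma 2.1 is the converse of part (b). Thus, up to computable equivalence, the sets of optimal strategies at the rational priors of this one problem are exactly the nonempty effectively closed sets.

**Corollary 5.3:** The eight-box pair problem has a rational prior for which no optimal strategy is computable. The same holds if stopping is forbidden and the aim is to minimize the expected cost of finding the object.

**Proof:** Let $\mathcal C$ be the classical set of binary sequences $\xi$ such that, for every $n$, $\xi_n$ differs from the output of $M_n$ on input $n$ whenever that computation halts. It is nonempty. It is effectively closed, since a prefix of length $\ell$ can be checked against the first $\ell$ steps of the relevant computations. No $M_n$ computes a member of $\mathcal C$, because it would be wrong at place $n$.

Apply Theorem 5.2(b). A computable optimal strategy would yield a computable member of $\mathcal C$. Since no optimal strategy stops, forbidding the searcher to stop leaves the set of optimal strategies unchanged. Q.E.D.

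Randomization does not help. Jockusch and Soare [9] showed that a machine supplied with fair coin tosses produces a member of this $\mathcal C$ with probability zero. It therefore produces an optimal strategy with probability zero.

## 6. Look-Ahead and Approximations

The $n$-stage look-ahead rule of [13] stops at $P$ when $f_n(P)=0$. By Lemma 2.1, if $f(P)<0$ then $f_n(P)<0$ for all large $n$. For pair problems, the depth needed cannot be bounded effectively.

**Corollary 6.1:** In the eight-box pair problem of Theorem 5.2:

(a) There is no computable function $n(P)$ on the rational priors such that $f_{n(P)}(P)=0$ implies $f(P)=0$.

(b) There is no algorithm that, given a rational prior, returns an action with which some optimal strategy begins.

**Proof:** (a) The number $f_n(P)$ can be computed exactly, and $f(P)\le f_n(P)\le0$. Such a function would therefore decide the stop region.

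(b) Start at the prior $P$ of Corollary 5.3 and apply the algorithm to the successive posteriors, which are all rational. The resulting strategy $\delta$ is computable. Each of its prefixes extends to an optimal strategy, so $g^n(P,\delta)\le g(P)$ for all $n$. Hence $\delta$ is optimal, a contradiction. Q.E.D.

These results concern exact optimality. By Lemma 2.1, a finite enumeration gives a strategy whose risk is within any prescribed positive amount of the minimum. Ties are also unavoidable in Corollary 5.3, because an effectively closed set with only one member has a computable member. Theorem 5.1 shows that the undecidability of eventual stopping needs no ties, although it does use exact overlook probabilities.

Our constructions use many searches on the same pair of boxes, with unequal costs. We do not know whether the numbers four and eight can be reduced, or whether the results hold for pair problems with equal costs. Nor do we know whether the stop region is decidable in Ross's own model.
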